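# Towards Simple Guarantees: One Inequality for Training on Mini-batch Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

To make the guarantees of coreset training easy to check, we give a short proof of the convergence theorem for CREST (Yang, Kang and Mirzasoleiman, 2023). Until an iterate is $\nu$-stationary, the gradient norm exceeds $\nu$, so the sampling noise and the coreset error are both bounded by multiples of that norm. Completing one square then shows that every step lowers the expected loss by a fixed amount. This single inequality gives the nearly-unbiased rate and the biased rate, with the original step size, explicit constants, and no independence between the two errors. We work under the per-step, second-moment assumptions that the original proof uses. The printed statement assumes less, and we show by counterexample that it is false in that form.

## 1. Introduction

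Training on a small weighted subset of the data, called a coreset, can reduce the cost of learning (Mirzasoleiman et al., 2020). For non-convex models, Yang et al. (2023) introduced CREST, which compresses random subsets of size $r$ into mini-batches of size $m$. Their Theorem 4.1 says that an accurate compression keeps the convergence rate of batch size $r$, and it quantifies the slowdown caused by an inaccurate one.

The existing argument is longer than the result requires, for three reasons. First, it treats relative and absolute coreset errors in separate derivations. Second, it tracks several cross terms, and removes one of them by an independence assumption. Finally, it bounds the gradient at a randomly drawn iterate, although the theorem only asks that a stationary point be visited once.

We remove these steps, and make the following contributions.

**One case instead of two.** Before the first $\nu$-stationary iterate, an absolute error $\epsilon$ is a relative error $\epsilon/\nu$. The biased case is thus an instance of the nearly-unbiased case, and the sampling noise is absorbed in the same way.

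**One inequality for the whole run.** A completed square gives a fixed expected decrease per step, for any dependence between the two errors. Summing it bounds the failure probability directly. The whole proof is in Appendix A.1 and uses nothing beyond the smoothness inequality and Cauchy–Schwarz.

**The exact scope of the guarantee.** We do not prove the theorem word for word, because that version is false: CREST's refresh test can pass forever while the gradient stays large. We prove it under the assumptions of its original proof, and justify each departure from the printed wording by a counterexample. We also give a refresh test under which a bound at selection time is enough.

## 2. Related Work

The analysis of Yang et al. (2023) follows the random-iterate method of Ghadimi and Lan (2013). The shortest version of this method that we know for biased gradients is due to Ajalloeian and Stich (2020); see also Bottou et al. (2018) and Demidovich et al. (2023). It splits the error into a deterministic bias and centered noise, proves a descent lemma, and averages it over the run. A probability bound then needs Markov's inequality. With an absolute bias $\epsilon$, the averaged bound has a floor of $\epsilon^2$, so this route cannot certify a failure probability below $\epsilon^2/\nu^2$.

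A second line of work bounds stopping times (Blanchet et al., 2019). Closest to ours is Flynn et al. (2020), who apply optional stopping to a summed descent inequality for biased SGD. In our setting, their Proposition 10 covers absolute errors with $\epsilon<\nu/2$. Berahas et al. (2026) derive expected stopping times from a general descent inequality, with separate parameters for absolute and relative bias and variance.

We claim neither the rates nor the use of a stopping time as new. Relative error conditions are classical (Carter, 1991; Schmidt and Le Roux, 2013), and our summation is the additive drift argument (He and Yao, 2001). Our contribution is to make every error relative *before* using smoothness. This leaves no error floor, no accumulated noise term, and no second case.

## 3. Problem Formulation and Background

Let $\mathcal L$ be the average of the example losses $\mathcal L_i$. We assume that $\mathcal L$ is $L$-gradient Lipschitz and bounded below by $\mathcal L^*$, and that $\Delta=\mathcal L(w_0)-\mathcal L^*>0$. The example gradients have variance at most $\sigma^2$. A point $w$ is $\nu$-stationary if $\|\nabla\mathcal L(w)\|\le\nu$.

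At a selection time $t_l$, CREST draws $P$ random subsets of size $r$. From each, it greedily picks $m$ medoids in gradient space and weights them by cluster size. It trains on these coresets until a periodic check finds that

$$
\rho=\frac{|\mathcal F^l(\delta)-\mathcal L^r(w_{t_l}+\delta)|}{\mathcal L^r(w_{t_l}+\delta)}>\tau .
$$

Here $\delta$ is the displacement, $\mathcal F^l$ is a quadratic model of the coreset loss with diagonal Hessian, and $\mathcal L^r$ is the loss on a random sample.

Following Appendix A.1 of Yang et al. (2023), we write the update as

$$
w_{t+1}=w_t-\eta\big(\nabla\mathcal L(w_t)+\zeta_t+\xi_t\big),
\qquad \mathbb E_t\zeta_t=0,\qquad \|\zeta_t\|_t\le\frac{\sigma}{\sqrt r}.
\tag{1}
$$

The vector $\zeta_t$ is the error of the random subset, and $\xi_t$ is the error of the coreset relative to that subset. We use $\mathbb E_t$ for the expectation given the history before step $t$, and $\|X\|_t=(\mathbb E_t\|X\|^2)^{1/2}$.

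**The printed theorem.** For $\eta=\min\{1/L,\ \tilde D\sqrt r/(\sigma\sqrt N)\}$, Yang et al. claim that a $\nu$-stationary point is visited with probability $1-\lambda$ within

$$
\tilde{\mathcal O}\Big(\frac{L\Delta}{\nu^2}\Big(1+\frac{\sigma^2}{r\nu^2}\Big)\Big)
\qquad\text{or}\qquad
\tilde{\mathcal O}\Big(\frac{L\Delta}{\nu^2-\epsilon}\Big(1+\frac{\sigma^2+r\epsilon^2}{r(\nu^2-\epsilon)}\Big)\Big)
\tag{2}
$$

iterations. The first bound (Case 1) assumes $\mathbb E\|\xi_{t_l}\|\le\epsilon\|\nabla\mathcal L(w_{t_l})\|$ at selection times, together with

$$
\epsilon\le\min\Big\{1,\frac{\|\nabla\mathcal L(w_{t_l}+\delta_l)\|}{3\|\nabla\mathcal L(w_{t_l})\|}\Big\},
\qquad
\tau\le\min_l\frac{\big(\|\nabla\mathcal L(w_{t_l}+\delta_l)\|-3\epsilon\|\nabla\mathcal L(w_{t_l})\|\big)\|\delta_l\|}{2\mathcal L(w_{t_l}+\delta_l)},
\tag{3}
$$

where $\delta_l$ is the displacement made on the $l$-th selection. The second bound (Case 2) assumes $\mathbb E\|\xi_t\|\le\epsilon<\nu^2$.

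**What its proof assumes.** The original proof imposes (1) and the bound on $\xi_t$ at every step, with $\epsilon<1$ in Case 1. It uses that bound for the second moment of $\xi_t$, and it takes $\xi_t$ to be independent of $\zeta_t$. It ends with Markov's inequality, so $\tilde{\mathcal O}$ hides a power of $1/\lambda$. The condition on $\tau$ appears only afterwards, in an argument meant to carry the error bound from one selection time to the next.

We keep the per-step second-moment bound, and drop both the independence and the conditions (3).

## 4. A Single Inequality for Mini-batch Coresets

**Challenges.** A common proof of the two bounds in (2) has three obstacles.

**(C1)** Some errors scale with the gradient and others do not.

**(C2)** The coreset is computed from the random subset, so $\xi_t$ and $\zeta_t$ may be correlated. The step size may also be as large as $1/L$, which leaves little slack for crude estimates.

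**(C3)** Near a stationary point, the errors may dominate and the loss may increase.

### 4.1 Making Every Error Relative

To address (C1), we look only at steps with $\|\nabla\mathcal L(w_t)\|>\nu$. At such a step, any constant $b\ge0$ is at most $(b/\nu)\|\nabla\mathcal L(w_t)\|$. Two numbers therefore describe the errors: a relative coreset error $\theta$, and a relative noise level $\kappa=\sigma/(\nu\sqrt r)$.

### 4.2 Completing the Square

To address (C2), we write the smoothness bound as a difference of two squares. The loss decreases whenever $L\eta$ times the update direction is closer to the gradient than zero is. Checking this in expectation needs only the mean and the mean square of the total error $\zeta_t+\xi_t$.

### 4.3 Stopping at the First Visit

To address (C3), we stop counting at the first $\nu$-stationary iterate. Every earlier step uses up a fixed part of the budget $\Delta$ in expectation, which gives the following theorem.

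**Theorem 4.1.** *Let $\nu,\tilde D>0$ and $0<\lambda<1$, and run (1) with $\eta=\min\{1/L,\ \tilde D\sqrt r/(\sigma\sqrt N)\}$, where $\eta=1/L$ if $\sigma=0$. Suppose that one of the following holds at all steps with $\|\nabla\mathcal L(w_t)\|>\nu$.*

***Case 1 (Nearly-unbiased).*** *$\|\xi_t\|_t\le\epsilon\|\nabla\mathcal L(w_t)\|$ with $0\le\epsilon<1$. Set $\theta=\epsilon$.*

***Case 2 (Biased).*** *$\|\xi_t\|_t\le\epsilon$ with $0\le\epsilon<\nu$. Set $\theta=\epsilon/\nu$.*

*Then, with probability at least $1-\lambda$, one of $w_0,\dots,w_{N-1}$ is $\nu$-stationary, provided that*

$$
\sqrt N\ \ge\ \frac{2+\kappa}{(1-\theta)\nu}\Big(2L\tilde D+\frac{4\Delta}{\lambda\tilde D}\Big).
\tag{4}
$$

*In particular, for $\tilde D=\sqrt{2\Delta/(\lambda L)}$ it suffices that*

$$
N\ \ge\ \frac{160}{\lambda(1-\epsilon)^2}\cdot\frac{L\Delta}{\nu^2}\Big(1+\frac{\sigma^2}{r\nu^2}\Big)
\qquad\text{in Case 1,}
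\tag{5}
$$

$$
N\ \ge\ \frac{640}{\lambda}\cdot\frac{L\Delta}{\nu^2-\epsilon^2}\Big(1+\frac{\sigma^2+r\epsilon^2}{r(\nu^2-\epsilon^2)}\Big)
\qquad\text{in Case 2.}
\tag{6}
$$

The proof is in Appendix A.1. The original choice $\tilde D=\sqrt{2\Delta/L}$ gives the same bounds with $\mathcal O(\lambda^{-2})$ in place of $1/\lambda$. We now compare each case with (2).

**Case 1.** For each $\epsilon<1$, (5) is the first bound in (2). Condition (3) forces $\epsilon\le1/3$ unless the gradient norm grows over every single selection. For $\epsilon\le 1/3$, the leading factor in (5) is at most $360/\lambda$. Some dependence on $\epsilon$ is unavoidable as $\epsilon\to1$ (Proposition 5.2(c)).

**Case 2.** If $\epsilon\le1$ and $\epsilon<\nu^2$, then $\nu^2-\epsilon^2\ge\nu^2-\epsilon>0$, so (6) implies the second bound in (2). It also guarantees convergence for $\nu^2\le\epsilon<\nu$, where (2) gives nothing. For $\epsilon>1$, the printed bound is false in general (Proposition 5.2(d)), and (6) replaces it.

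**Remark.** One can keep the first-moment bound on $\xi_t$ and instead assume that the coreset gradient has conditional variance at most $\sigma^2/r$. To see this, apply the theorem with $\mathbb E_t\xi_t$ in place of $\xi_t$, and $\zeta_t+\xi_t-\mathbb E_t\xi_t$ in place of $\zeta_t$.

If coresets are selected at every step, every step is a selection time and the theorem applies directly. For less frequent selection, a distance test does the job intended for $\tau$.

**Corollary 4.2.** *Suppose that each $\mathcal L_i$ is $L$-gradient Lipschitz. At each selection time, draw $P$ independent subsets and compute a coreset from each, with root-mean-square error at most $\frac13\|\nabla\mathcal L(w_{t_l})\|$ at $w_{t_l}$. Use these coresets in order, once each. Select again when they run out or when $\|w_t-w_{t_l}\|>\nu/(9L)$. Then Case 1 of Theorem 4.1 applies with $\epsilon=2/3$.*

## 5. Counterexamples

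This section justifies the differences between Theorem 4.1 and the printed statement. The constructions are in Appendix A.2, and the proof of Theorem 4.1 does not use them.

**The refresh test.** A check on loss values along the trajectory cannot detect a gradient error orthogonal to it.

**Proposition 5.1.** *There is a finite-sum problem that satisfies all printed hypotheses of Case 1, with $\epsilon=\tau=0$, on which the following holds for every step size. With probability at least $1/2$, all iterates of CREST have gradient norm at least $1$.*

**Moments, confidence and bias.** The other differences are already forced in the model (1).

**Proposition 5.2.** *In the model (1):*

*(a) If $\|\xi_t\|_t$ is replaced by $\mathbb E_t\|\xi_t\|$, then for every $\epsilon\in(0,1)$ both cases of Theorem 4.1 fail.*

*(b) Even when $\xi_t=0$, the number of iterations may have to grow like $\lambda^{-1/2}$.*

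*(c) In Case 1, it may have to grow like $1/(1-\epsilon)$, even under (3).*

*(d) In Case 2, no guarantee is possible when $\epsilon>\nu$. This includes $\nu=2$ and $\epsilon=3$, which (2) allows.*

**Limitations.** Like the original analysis, ours does not model momentum or the removal of learned examples. Part (a) concerns arbitrary errors in (1), not specifically those produced by greedy selection. We do not determine the best power of $1/\lambda$, which lies between $1/2$ and $1$.

## 6. Conclusion

Both convergence rates for mini-batch coresets follow from one inequality, once all errors are measured against the gradient norm before the first stationary iterate. The argument keeps the original step size, needs no independence, and allows an absolute error up to the threshold $\nu$. It requires control of the coreset error at every step, which a distance test provides and the loss test does not.

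## A. Appendix

### A.1 Proofs

**Proof of Theorem 4.1.** Put $\mu=1-\theta$, $a=L\eta\le1$ and $K=(2+\kappa)/(\mu\nu)$. By (4), we have $\sqrt N\ge2KL\tilde D$ and $\sqrt N\ge4K\Delta/(\lambda\tilde D)$, and hence $N\ge8K^2L\Delta/\lambda$. Substituting these into $\eta=\min\{1/L,\ \tilde D/(\kappa\nu\sqrt N)\}$ gives

$$
a\kappa(2+\kappa)\le\frac\mu2,\qquad N\eta\ge\frac{4\Delta}{\lambda\mu\nu^2}.
\tag{7}
$$

The first bound on $N$ yields the left inequality, and the other two yield the right one.

*One step.* Let $T$ be the index of the first $\nu$-stationary iterate, or $\infty$ if there is none. On the event $T>t$, write $g=\nabla\mathcal L(w_t)$ and $e=\zeta_t+\xi_t$. Since $\|g\|>\nu$, in both cases $\|\xi_t\|_t\le\theta\|g\|$ and $\|\zeta_t\|_t\le\kappa\|g\|$. As $\zeta_t$ is centered,

$$
\|\mathbb E_te\|\le\theta\|g\|,\qquad \|e\|_t\le(\theta+\kappa)\|g\|.
$$

The smoothness inequality $\mathcal L(w+u)\le\mathcal L(w)+\langle\nabla\mathcal L(w),u\rangle+\frac L2\|u\|^2$, with $u=-\eta(g+e)$, reads

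$$
2L\big(\mathcal L(w_{t+1})-\mathcal L(w_t)\big)\le\|(1-a)g-ae\|^2-\|g\|^2 .
$$

Expanding the first square, and using $(1-a\mu)^2\le1-a\mu$ and (7), we get

$$
\frac{\mathbb E_t\|(1-a)g-ae\|^2}{\|g\|^2}
\le(1-a)^2+2a(1-a)\theta+a^2(\theta+\kappa)^2
=(1-a\mu)^2+a^2\kappa(2\theta+\kappa)
\le1-\frac{a\mu}2 .
$$

Hence

$$
\mathbb E_t\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\eta\mu\nu^2}{4}\qquad\text{on the event }T>t.
\tag{8}
$$

*Summation.* The quantity $\mathbb E\,\mathcal L(w_{\min\{t,T\}})-\mathcal L^*$ starts at $\Delta$ and is nonnegative. By (8), step $t$ lowers it by at least $\frac14\eta\mu\nu^2\,\mathbb P(T>t)$. Summing over $t<N$ gives

$$
\Delta\ \ge\ \frac{\eta\mu\nu^2}{4}\,N\,\mathbb P(T\ge N),
$$

so $\mathbb P(T\ge N)\le\lambda$ by (7).

*The two rates.* For $\tilde D=\sqrt{2\Delta/(\lambda L)}$, condition (4) is $N\ge32L\Delta(2+\kappa)^2/(\lambda\mu^2\nu^2)$. Since $(2+\kappa)^2\le5(1+\kappa^2)$, (5) suffices in Case 1. In Case 2, we also use $\mu\nu=\nu-\epsilon\ge(\nu^2-\epsilon^2)/(2\nu)$, so (6) suffices. ∎

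**Proof of Corollary 4.2.** Let the history contain only the subsets already used. The next subset is independent of this history, so (1) holds. The subset gradient and the coreset gradient are convex combinations of example gradients. Between $w_{t_l}$ and $w_t$, each of them therefore changes by at most $\nu/9$, and so does $\nabla\mathcal L$. Whenever $\|\nabla\mathcal L(w_t)\|>\nu$, this gives

$$
\|\xi_t\|_t\le\frac13\Big(\|\nabla\mathcal L(w_t)\|+\frac\nu9\Big)+\frac{2\nu}9\le\frac23\|\nabla\mathcal L(w_t)\|. \qquad ∎
$$

### A.2 Counterexample details

**Proof of Proposition 5.1.** Fix $r\ge m\ge2$ and the initial number $P$ of subsets, and take $n\ge2rP$ examples. On $\mathbb R^2$, let $\varphi(x,y)=(1+\cos x)\sin y$ and

$$
\mathcal L_i=C+\frac{x^2}{2}\quad(i<n),\qquad \mathcal L_n=C+\frac{x^2}{2}+n\varphi .
$$

Choose $C$ so large that all losses are positive and no example is ever removed as learned. The average $\mathcal L=C+x^2/2+\varphi$ is gradient Lipschitz and bounded below. The variance is bounded because $\nabla\varphi$ is.

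A subset contains at most two distinct gradients, so its greedy coreset is exact when selected. Thus $\xi_{t_l}=0$ at every selection, and $\epsilon=\tau=0$ satisfy (3).

Start at $w_0=(\pi,0)$. With probability at least $1-rP/n\ge1/2$, example $n$ is in none of the first $P$ subsets. The coreset loss is then $C+x^2/2$, its quadratic model is exact, and the iterates stay on the line $y=0$. On this line $\varphi=0$, so all examples have the same loss and every check returns $\rho=0$. The coresets are never replaced. However, $\nabla\mathcal L(x,0)=(x,\,1+\cos x)$ has norm at least $1$ for every $x$. ∎

**Proof of Proposition 5.2.** All examples are one-dimensional with $L=1$. Except in (b), we take $\sigma=0$, so that $\eta=1$.

**(a)** Fix an integer $k_0\ge3$. For $k\ge k_0$, let $h_k$ be the tent function with slopes $\pm1$ supported on $[4^k-2^{k+2},4^k]$. These supports are disjoint, and $h_k$ has area $4^{k+1}$. Define $\mathcal L(0)=0$ and $\mathcal L'=-1+\sum_kh_k$. Then $\mathcal L\ge-4^{k_0}$ to the left of $4^{k_0}$, and $\mathcal L\ge0$ on each $[4^k,4^{k+1}]$ with $k\ge k_0$.

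Start at $4^{k_0}$. At an integer $x\in[4^{k-1},4^k-2^{k+2}]$ with $k>k_0$, put $d=4^k-x$, and let $\xi=1-d$ with probability $\epsilon/d$. In all other situations let $\xi=0$. At such an integer $\mathcal L'(x)=-1$ and $\mathbb E|\xi|\le\epsilon$, so both first-moment bounds hold.

The iterate either moves to $x+1$ or jumps over the tent to $4^k$. Starting from $4^{k-1}$, the probability that it enters the $k$-th tent is

$$
\prod_{d=2^{k+2}}^{3\cdot4^{k-1}}\Big(1-\frac\epsilon d\Big)\le\Big(\frac{2^{k+2}}{3\cdot4^{k-1}}\Big)^{\epsilon}\le2^{(3-k)\epsilon}.
$$

For large $k_0$, the sum over $k>k_0$ is at most $1/2$. So with probability at least $1/2$ we have $|\mathcal L'(w_t)|=1$ for all $t$, contradicting both cases for any $\nu\in(\epsilon,1)$ and $\lambda<1/2$.

**(b)** We use a rare shock, as in the lower bounds of Fatkhullin et al. (2025) and Wu (2026). Let $\mathcal L'(x)=\max\{-1,\min\{1,x\}\}$, $w_0=1$, $\nu=1/2$, $\sigma^2/r=1$ and $\lambda\le1/4$. Put $M=1/(2\sqrt\lambda)$. Let $\zeta_0=\pm M$ with probability $2\lambda$ each, and $\zeta_0=0$ otherwise. Set all other errors to zero. With probability $2\lambda$, we have $w_t=1+\eta(M-t)\ge1$ for $1\le t\le M$. Hence $N>M$ is necessary for every step size.

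**(c)** Let $\mathcal L(x)=1+\cos x$, $w_0=0.1$, $\nu=0.05$ and $\xi_t=-\epsilon\mathcal L'(w_t)$. Then $w_{t+1}=w_t+(1-\epsilon)\sin w_t$. The iterate needs at least $0.9/(1-\epsilon)$ steps to pass $1$, and no iterate up to that time is $\nu$-stationary. The gradient norm more than triples over this run, so (3) holds with $\tau=0$ when the run is treated as one selection.

**(d)** Start where $\nu<|\mathcal L'(w_0)|<\epsilon$, and let $\xi_t=-\mathcal L'(w_t)$. The iterate never moves. ∎
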